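# ON METRIC REGULARITY OF EPIGRAPHICAL CONSTRAINT SYSTEMS VIA EXACTLY POSITIVE MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The known Fréchet coderivative criteria for the regularity of a system $0\in F(x,p)+C$ in Asplund spaces test positive multipliers perturbed by an arbitrary element of a ball. We characterize the small weak\* compact convex sets which can replace this ball. In particular, the perturbation can be omitted for all locally bounded $F$ if and only if every bounded $C$-decreasing sequence has a convergent subsequence. In a reflexive space this means that $C^*-C^*$ has finite codimension, so all normal cones qualify. We deduce multiplier rules with exact signs for solid and nonsolid vector optimization.

**Keywords:** set-valued mappings · metric regularity · ordered Banach spaces · vector optimization

**Mathematics Subject Classification (2020):** 49J53 · 49J52 · 90C29 · 46B40

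## 1 Introduction and motivation

Exact penalization of a parametric program rests on an error bound for its constraint system, and dual tests for such bounds are a classical subject of variational analysis (see [9, 17]). This paper concerns the test given by Durea and Strugariu [11] for systems ordered by a cone. We first recall their result, then determine which multipliers really have to be tested, and finally derive optimality conditions.

All spaces are real Banach spaces, and products carry the sum norm. The open and closed balls are $B(x,r)$ and $D(x,r)$, while $\mathbb D$ and $\mathbb S$ are the closed unit ball and the unit sphere of the dual space at hand. We put $d(x,\emptyset)=\infty$. For a closed convex cone $C\subset Y$ we write
$$C^*=\{y^*\mid \langle y^*,k\rangle\ge0\ \ \forall k\in C\},\qquad C_1^*=C^*\cap\mathbb D,\qquad \Delta(y)=d(y,-C)=\max_{y^*\in C_1^*}\langle y^*,y\rangle .$$
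A multifunction $G$, with graph $\operatorname{Gr}G$, is inner semicontinuous at $(\bar x,\bar y)\in\operatorname{Gr}G$ if $d(\bar y,G(x))\to0$ as $x\to\bar x$.

Given $g:X\times P\to Z$ and $F:X\times P\rightrightarrows Y$, consider the problem
$$(P_V):\quad \min g(x,p)\ \text{ subject to }\ 0\in H(x,p):=F(x,p)+C .$$
Put $F_p=F(\cdot,p)$, $H_p=H(\cdot,p)$ and $S(p)=\{x\mid 0\in H(x,p)\}$. Clarke's penalization [6] replaces the constraint by a multiple of $d(x,S(p))$, or of $d((p,x),\operatorname{Gr}S)$ if $p$ is also a decision variable. The main regularity theorem of [11] estimates these distances in terms of the data.

**Theorem A** ([11, Theorem 3.5]). *Let $X,Y$ be Asplund spaces, $P$ a topological space and $C$ a proper closed convex cone. Let $F$ be inner semicontinuous at $(\bar x,\bar p,0)\in\operatorname{Gr}F$, with $\operatorname{Gr}F_p$ closed for $p$ near $\bar p$. Suppose that, for some $c>0$ and all $(x,p,y)\in\operatorname{Gr}F$ near $(\bar x,\bar p,0)$,*
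$$\|x^*\|\ge c\|y^*+z^*\|\quad\text{if } y^*\in C^*\cap\mathbb S,\ \ \|z^*\|<2c,\ \ x^*\in\widehat D^*F_p(x,y)(y^*+z^*).\tag{1.1}$$
*Then, for every $a\in(0,c)$ and all $(x,p)$ near $(\bar x,\bar p)$, one has $d(x,S(p))\le a^{-1}d(0,F(x,p))$. If $P$ is metric, one also has $d((p,x),\operatorname{Gr}S)\le(1+a^{-1})\,d((x,p,0),\operatorname{Gr}F)$.*

The functional $z^*$, which comes from the error term of the fuzzy sum rule, destroys the sign of the multiplier. If $\operatorname{Gr}H_p$ is closed, one avoids it by applying the ordinary coderivative criterion to $H_p$. However, $\operatorname{Gr}H_p$ need not be closed, even for a bounded $F_p$ with closed graph in $\ell^2$.

Condition (1.1) originates in [12]. The regularity theory was developed further by Durea, Nguyen and Strugariu [10], Apetrii, Durea and Strugariu [2], and Ngai, Nguyen and Théra [18]. Cuong and Kruger [7] gave a unified treatment of parametric inclusions with closed graph. As far as we know, the available Fréchet criteria for a general nonclosed $F+C$ all keep a perturbation ranging over a ball, possibly of arbitrarily small radius. The same is true of the fuzzy multiplier rules of Zheng and Ng [19, 20].

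We obtain the following results.

- The ball can be replaced by any *admissible* set $Q$ (Definition 2.1), except on an arbitrarily thin shell of values $y$. This is Theorem 3.1, which contains Theorem A. If $F$ is locally bounded, no shell is needed.
- For locally bounded $F$, the test with $z^*\in Q$ is valid **if and only if** $C_1^*+Q$ is admissible (Theorem 3.2). If $Y$ contains no copy of $c_0$, this means that $C^*\cup Q$ spans a subspace of finite codimension.
- In particular, one can take $z^*=0$ for every normal cone in a reflexive space. This includes the positive cones of $L^q$ and $\ell^q$ for $1<q<\infty$. One cannot do so for the positive cones of $c_0$ and $H^1(0,1)$.

## 2 Concepts and tools

The Fréchet normal cone $\widehat N(\Omega,w)$ to $\Omega\subset W$ at $w\in\Omega$ consists of the $w^*$ such that $\langle w^*,u-w\rangle\le o(\|u-w\|)$ as $u\to w$ in $\Omega$. The Fréchet coderivative of $G$ is
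$$\widehat D^*G(x,y)(y^*)=\{x^*\mid (x^*,-y^*)\in\widehat N(\operatorname{Gr}G,(x,y))\}.$$
For a locally Lipschitz map $g$, the set $\widehat D^*g(u)(z^*)$ equals the Fréchet subdifferential $\widehat\partial(z^*\circ g)(u)$. A space is Asplund if each of its separable subspaces has a separable dual.

For a convex function $\varphi$ and $\eta>0$, put
$$\partial_\eta\varphi(w)=\{w^*\mid \langle w^*,u-w\rangle\le\varphi(u)-\varphi(w)+\eta\ \ \forall u\}.$$
This set lies in $\ell\mathbb D$ if $\varphi$ is $\ell$-Lipschitz. If $Q$ is weak\* compact and convex, with support function $\sigma_Q(w)=\max_{w^*\in Q}\langle w^*,w\rangle$, then
$$\partial_\eta\sigma_Q(w)=\{w^*\in Q\mid\langle w^*,w\rangle\ge\sigma_Q(w)-\eta\}.\tag{2.1}$$

**Definition 2.1.** An *error set* is a weak\* compact convex set $Q\subset W^*$ containing $0$. It is *admissible on* $\Omega\subset W$ if every sequence $(w_n)$ in $\Omega$ with
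$$\sum_n\sigma_Q(w_{n+1}-w_n)<\infty\tag{2.2}$$
has a norm convergent subsequence. It is *admissible* if it is admissible on every bounded set. A cone $C$ is called admissible if $C_1^*$ is.

Admissibility is unchanged when $Q$ is multiplied by a positive number. Since $\sigma_Q$ is nonnegative and subadditive, (2.2) passes to subsequences.

**Proposition 2.2.** *Let $Q\subset Y^*$ be an error set.*

*(i) If $Q$ has nonempty norm interior, then it is admissible.*

*(ii) A closed convex cone $C$ is admissible if and only if every bounded sequence with $y_{n+1}-y_n\in-C$ for all $n$ has a convergent subsequence.*

*(iii) If $Q$ is admissible, then $\operatorname{span}Q$ has finite codimension in $Y^*$. The converse holds if $Y$ contains no isomorphic copy of $c_0$.*

**Proof.** For a bounded sequence $(y_n)$ write $d_n=y_{n+1}-y_n$.

(i) If $D(e^*,\varepsilon)\subset Q$, then $\varepsilon\|d_n\|\le\sigma_Q(d_n)-\langle e^*,d_n\rangle$. The last terms telescope, so (2.2) gives $\sum\|d_n\|<\infty$.

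(ii) Necessity holds because $\Delta=0$ on $-C$. If $\sum\Delta(d_n)<\infty$, choose $e_n$ with $d_n-e_n\in-C$ and $\sum\|e_n\|<\infty$. The sequence $y_n-\sum_{j<n}e_j$ is bounded and decreasing, which proves sufficiency.

(iii) Suppose the codimension is infinite. Let $\pi(y)=\max\{\sigma_Q(y),\sigma_Q(-y)\}$, the support function of the weak\* compact set $\operatorname{conv}(Q\cup-Q)$. We claim that $\pi$ takes arbitrarily small values on the unit sphere of every subspace $M=\bigcap_{i\le k}\ker e_i^*$. Otherwise, by Hahn–Banach, each $y^*\in Y^*$ would agree on $M$ with a functional dominated by a multiple of $\pi$. This would give $Y^*=\operatorname{span}Q+\operatorname{span}\{e_1^*,\dots,e_k^*\}$.

We can therefore choose unit vectors $y_n$ and $e_n^*$ with $\pi(y_n)\le2^{-n}$, $\langle e_n^*,y_n\rangle=1$ and $\langle e_i^*,y_n\rangle=0$ for $i<n$. This sequence satisfies (2.2) and is $1$-separated, so $Q$ is not admissible.

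Conversely, let $Y^*=\operatorname{span}Q+\operatorname{span}\{e_1^*,\dots,e_k^*\}$, and let the bounded sequence $(y_n)$ satisfy (2.2). After passing to a subsequence, $\sum_n|\langle e_i^*,d_n\rangle|<\infty$ for each $i$. For $y^*\in Q$, the series $\sum\langle y^*,d_n\rangle$ has summable positive parts and bounded partial sums, so it converges absolutely. Hence $\sum|\langle y^*,d_n\rangle|<\infty$ for all $y^*\in Y^*$. In a space without $c_0$ this implies that $\sum d_n$ converges, by the Bessaga–Pełczyński theorem [3]. $\square$

For pointed cones, the property in (ii) is Krasnosel'skii's full regularity [15]. A cone is normal exactly when $C^*-C^*=Y^*$ (see [1]), so normal cones in reflexive spaces are admissible. The positive cones of $c_0$ and $H^1(0,1)$ are not, as the decreasing sequences $-(e_1+\dots+e_n)$ and $2^{-n}(3+\sin 2^nt)$ show.

Our main tool is a Fermat rule whose error lies in a prescribed admissible set. Its proof follows the scheme of Fabian's fuzzy calculus [13] and needs three lemmas. The first adapts the Borwein–Preiss iteration [5] in the form of Li and Shi [16]; see [4] for nonsymmetric distances.

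**Lemma 2.3.** *Let $\Omega\subset W$ be closed and bounded, let $Q$ be admissible on $\Omega$, and let $f:\Omega\to\mathbb R$ be continuous and bounded below. Let $\rho:W\to[0,\infty)$ be Lipschitz, with $\rho(0)=0$, and such that $\rho(v_n)\to0$ implies $\sigma_Q(v_n)\to0$. Given $w_0\in\Omega$ and a summable sequence $(\varepsilon_n)_{n\ge0}$ of positive numbers, there are $\widehat w,w_1,w_2,\ldots\in\Omega$ such that $\widehat w$ minimizes $f+\sum_{n\ge0}\varepsilon_n\rho(\cdot-w_n)$ on $\Omega$ and*
$$f(\widehat w)+\varepsilon_0\rho(\widehat w-w_0)\le f(w_0).$$

**Proof.** Choose $t_n\in(0,1)$ such that $\rho(v)\le t_n$ implies $\sigma_Q(v)\le2^{-n}$. Put $f_0=f$. Given $f_n$ and $w_n$, put $f_{n+1}=f_n+\varepsilon_n\rho(\cdot-w_n)$ and pick $w_{n+1}\in\Omega$ with
$$f_{n+1}(w_{n+1})\le\min\{f_{n+1}(w_n),\ \inf\nolimits_\Omega f_{n+1}+\varepsilon_{n+1}t_{n+1}\}.$$
The numbers $\alpha_n=f_n(w_n)$ decrease to some $\alpha\in\mathbb R$. For $n\ge1$,
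$$f_n(w_{n+1})+\varepsilon_n\rho(w_{n+1}-w_n)=\alpha_{n+1}\le\alpha_n\le\inf\nolimits_\Omega f_n+\varepsilon_nt_n .$$
Thus $\rho(w_{n+1}-w_n)\le t_n$, so (2.2) holds and a subsequence converges to some $\widehat w\in\Omega$. Since $f_n(w_m)\le\alpha_m$ for $m\ge n$, we get $f_n(\widehat w)\le\alpha$ for all $n$. With $f_\infty=\sup_nf_n$, it follows that
$$f_\infty(\widehat w)\le\alpha\le\inf\nolimits_\Omega f_\infty+\varepsilon_nt_n\quad(n\ge1),\qquad f_1(\widehat w)\le\alpha_0 .$$
Letting $n\to\infty$ completes the proof. $\square$

Take $\rho=\sigma_Q$, $\varepsilon_0=1$ and $\sum\varepsilon_n=1+\varepsilon$. Subadditivity then gives a statement of Ekeland type:
$$f(\widehat w)+\sigma_Q(\widehat w-w_0)\le f(w_0),\qquad f(\widehat w)\le f(w)+(1+\varepsilon)\sigma_Q(w-\widehat w)\quad\forall w\in\Omega.\tag{2.3}$$

The second lemma records some properties of the classical Moreau regularization.

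**Lemma 2.4.** *Let $V^*$ be separable, $\varphi:V\to\mathbb R$ convex and Lipschitz, and $\eta>0$. There is a Lipschitz, Fréchet differentiable function $\psi$ such that $\varphi-\eta\le\psi\le\varphi$, $\nabla\psi(v)\in\partial_\eta\varphi(v)$ for all $v$, and $\nabla\psi=0$ at the minimizers of $\varphi$. If $\varphi=\sigma_Q$ for an error set $Q$, then $\psi$ also has the properties required of $\rho$ in Lemma 2.3.*

**Proof.** The space $V^*$ has an equivalent locally uniformly rotund dual norm $|\cdot|$ [8, Theorem II.2.6]. The domain of the conjugate $\varphi^*$ is bounded. Choose $t>0$ with $t|v^*|^2\le\eta$ on this domain, and set
$$\Theta_v(v^*)=\langle v^*,v\rangle-\varphi^*(v^*)-t|v^*|^2,\qquad\psi(v)=\max\Theta_v .$$
The maximum is attained at some $v^*$ by weak\* compactness. The function $\psi$ is Lipschitz and $\varphi-\eta\le\psi\le\varphi$.

If $\Theta_v(v_n^*)\to\psi(v)$, evaluating $\Theta_v$ at the midpoints gives $2|v_n^*|^2+2|v^*|^2-|v_n^*+v^*|^2\to0$. Hence $v_n^*\to v^*$. In particular $v^*$ is unique, and the maximizers $v_h^*$ of $\Theta_{v+h}$ tend to $v^*$ as $h\to0$. From
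$$0\le\psi(v+h)-\psi(v)-\langle v^*,h\rangle\le\langle v_h^*-v^*,h\rangle$$
we get $\nabla\psi(v)=v^*$.

The inequality $\langle v^*,v\rangle-\varphi^*(v^*)\ge\varphi(v)-\eta$ says that $v^*\in\partial_\eta\varphi(v)$. If $v$ minimizes $\varphi$, then $\Theta_v(0)=\varphi(v)\ge\psi(v)$, so $v^*=0$. Finally, if $\varphi=\sigma_Q$, then $\psi(0)=0$ and $\psi(v)\ge s\sigma_Q(v)-s^2\eta$ for all $s\in[0,1]$. This gives the last assertion. $\square$

The third lemma is a separable reduction in the tradition of Fabian and Zhivkov [14]. It keeps the normal inside a prescribed set.

**Lemma 2.5.** *Let $w_0\in\Omega\subset W$. Let $\Lambda:W\rightrightarrows W^*$ have bounded range and a graph closed in the norm$\times$weak\* topology. Then there is a closed separable subspace $V\ni w_0$ with the following property. If $w\in\Omega\cap V$, $w^*\in\Lambda(w)$ and $w^*|_V\in\widehat N(\Omega\cap V,w)$, then $\Lambda(w)\cap\widehat N(\Omega,w)\ne\emptyset$.*

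**Proof.** Let $\tau=((k_j,s_j))_{j\le m}$ be a finite list of pairs of positive rationals, and let $\mathbf u=(u_j)\in\Omega^m$. Denote by $O(\tau,\mathbf u)$ the set of $w\in W$ such that $\|u_j-w\|<s_j$ for all $j$, and no $u^*\in\Lambda(w)$ satisfies
$$\langle u^*,u_j-w\rangle\le\|u_j-w\|/k_j\qquad(j\le m).$$
This set is open. Indeed, if the system has solutions $u_n^*\in\Lambda(w_n)$ at points $w_n\to w$, then any weak\* cluster point of $(u_n^*)$ lies in $\Lambda(w)$ and solves the system at $w$.

Construct countable $\mathbb Q$-linear subspaces $V_0\subset V_1\subset\cdots$, with $w_0\in V_0$, as follows. For every $v\in V_n$, rational $s>0$ and list $\tau$ such that $B(v,s)\subset O(\tau,\mathbf u)$ for some $\mathbf u$, put the entries of one such $\mathbf u$ into $V_{n+1}$. Let $V$ be the closure of $\bigcup V_n$.

Let $w,w^*$ be as in the statement. For each $k\in\mathbb N$ choose a rational $s(k)>0$ such that
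$$\langle w^*,u-w\rangle\le\|u-w\|/k\qquad\forall u\in\Omega\cap V\cap B(w,s(k)).$$
Suppose $\Lambda(w)\cap\widehat N(\Omega,w)=\emptyset$. Then no element of $\Lambda(w)$ satisfies these inequalities for all $k$ and all $u\in\Omega\cap B(w,s(k))$. By weak\* compactness, finitely many of them are already inconsistent on $\Lambda(w)$. Thus $w\in O(\tau,\mathbf u)$ for some $\mathbf u$ and some $\tau$ with $s_j=s(k_j)$.

By openness, $w\in B(v,s)\subset O(\tau,\mathbf u)$ for some $v\in\bigcup V_n$ and rational $s$. By construction, $w\in O(\tau,\mathbf u')$ for some $\mathbf u'$ with entries in $V$. This contradicts the choice of the $s(k)$. $\square$

**Theorem 2.6.** *Let $W$ be Asplund, $\Omega\subset W$ nonempty, closed and bounded, and $Q$ admissible on $\Omega$. Let $\Phi=\varphi_1+\dots+\varphi_m$, where each $\varphi_i:W\to\mathbb R$ is convex and Lipschitz. For every $\eta>0$ there are $w\in\Omega$, $e^*\in\eta Q$ and $w_i^*\in\partial_\eta\varphi_i(w)$ such that*
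$$\Phi(w)<\inf\nolimits_\Omega\Phi+\eta,\qquad -(w_1^*+\dots+w_m^*+e^*)\in\widehat N(\Omega,w).$$
*Moreover, $w_i^*=0$ if $w$ is an interior point of $\operatorname{argmin}_W\varphi_i$.*

**Proof.** Put $T_i(w)=\{0\}$ on the interior of $\operatorname{argmin}_W\varphi_i$, and $T_i(w)=\partial_\eta\varphi_i(w)$ elsewhere. Each $T_i$ has bounded range and norm$\times$weak\* closed graph. By weak\* compactness, the same holds for $\Lambda=-(T_1+\dots+T_m+\eta Q)$. Choose $w_0\in\Omega$ with $\Phi(w_0)<\inf_\Omega\Phi+\eta/2$, and let $V$ be given by Lemma 2.5. Its dual is separable.

Apply Lemma 2.4, with accuracy $\eta/(2m)$, to $\varphi_i|_V$ and to $\sigma_Q|_V$. Call the resulting functions $\psi_i$ and $\rho$. Then apply Lemma 2.3 in $V$ to the set $\Omega\cap V$, with $f=\sum\psi_i$ and $\varepsilon_n=2^{-n-1}\eta$. We obtain a minimizer $w$ of $f+\sum\varepsilon_n\rho(\cdot-w_n)$ on $\Omega\cap V$ such that $\Phi(w)\le\Phi(w_0)+\eta/2$.

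Since $\rho$ is Lipschitz and differentiable, the series can be differentiated term by term. Hence
$$-\Big(\sum_i\nabla\psi_i(w)+\sum_n\varepsilon_n\nabla\rho(w-w_n)\Big)\in\widehat N(\Omega\cap V,w).$$
By (2.1), the second sum is dominated on $V$ by $\eta\sigma_Q$, so it extends to an element of $\eta Q$. By the Hahn–Banach theorem for convex majorants, $\nabla\psi_i(w)$ extends to an element of $\partial_\eta\varphi_i(w)$. If $w$ minimizes $\varphi_i$, this gradient is zero and we take the zero extension. The displayed normal is therefore the restriction of an element of $\Lambda(w)$, and Lemma 2.5 finishes the proof. $\square$

## 3 Regularity of the constraint system

Throughout this section, $X,Y$ are Asplund spaces, $C\subset Y$ is a closed convex cone, and $P$ is a nonempty set. For $R>0$ put
$$H_R(x,p)=\big(F(x,p)\cap D(0,R)\big)+C .$$
We begin with the local result.

**Theorem 3.1.** *Let $Q\subset Y^*$ be an error set, $\bar x\in X$, $c,r,\delta>0$ and $0<R<R'$. Suppose that, for every $p\in P$:*

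*(i) the set $\Omega_p=\operatorname{Gr}F_p\cap[D(\bar x,r)\times D(0,R')]$ is closed;*

*(ii) $Q$ is admissible or, more generally, $\mathbb D\times Q$ is admissible on $\Omega_p$;*

*(iii) $\|x^*\|\ge c$ whenever $(x,y)\in\operatorname{Gr}F_p\cap[B(\bar x,r)\times B(0,R')]$, $0<\Delta(y)<\delta$ and $x^*\in\widehat D^*F_p(x,y)(y^*+z^*)$, where*
$$y^*\in C^*\cap\mathbb S,\qquad\langle y^*,y\rangle\ge(1-\delta)\Delta(y),\qquad z^*\in\begin{cases}Q&\text{if }\|y\|<R,\\ \delta\mathbb D&\text{if }\|y\|\ge R.\end{cases}$$

*Put $\gamma=\delta\min\{1,(R'-R)/4\}$. Then the following assertions hold.*

*(a) Whenever $d(0,H_R(x,p))<\min\{\gamma,\ c(r-\|x-\bar x\|)\}$,*
$$d(x,S(p))\le c^{-1}d(0,H_R(x,p)).\tag{3.1}$$

*(b) If $P$ is a topological space and $F(\bar x,\cdot)$ is inner semicontinuous at $(\bar p,0)$, then (3.1) and $d(x,S(p))\le c^{-1}d(0,F(x,p))$ hold for all $(x,p)$ near $(\bar x,\bar p)$.*

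*(c) If $P$ is a metric space and $0\in F(\bar x,\bar p)$, then for all $(x,p)$ near $(\bar x,\bar p)$,*
$$d((p,x),\operatorname{Gr}S)\le\max\{1,c^{-1}\}\,d((x,p,0),\operatorname{Gr}H_R)\le\max\{1,c^{-1}\}\,d((x,p,0),\operatorname{Gr}F).$$

**Proof.** (a) Fix $p$ and $w_0=(x_0,y_0)\in\operatorname{Gr}F_p$ with $\|y_0\|\le R$ and
$$d_0:=\Delta(y_0)<\min\{\gamma,\ c(r-\|x_0-\bar x\|)\}.$$
It suffices to prove that $d(x_0,S(p))\le d_0/a$ for every $a\in(0,c)$ with $d_0<a(r-\|x_0-\bar x\|)$.

*Step 1: a candidate solution.* Choose $\varepsilon>0$ so small that, with $\lambda=1+3\varepsilon$,
$$\lambda a<c,\qquad\lambda\varepsilon Q\subset Q\cap\tfrac\delta4\mathbb D.\tag{3.2}$$
The error set $E=a\mathbb D\times\varepsilon Q$ is admissible on $\Omega_p$. Its support function is $\sigma(x,y)=a\|x\|+\varepsilon\sigma_Q(y)$. Put
$$b(y)=\tfrac\delta4(\|y\|-R)^+,\qquad f(x,y)=\Delta(y)+b(y).$$
By (2.3), there is $\widehat w=(\widehat x,\widehat y)\in\Omega_p$ such that
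$$f(\widehat w)+\sigma(\widehat w-w_0)\le d_0,\qquad f(\widehat w)\le f(w)+(1+\varepsilon)\sigma(w-\widehat w)\quad\forall w\in\Omega_p.\tag{3.3}$$
In particular $\|\widehat x-x_0\|\le d_0/a$, and so $\|\widehat x-\bar x\|<r$. If $\Delta(\widehat y)=0$, then $\widehat x\in S(p)$ and we are done. Suppose that $\Delta(\widehat y)>0$.

*Step 2: a point at which (iii) applies.* For $w=(x,y)$ define
$$\varphi_1(w)=\Delta(y),\qquad\varphi_2(w)=b(y)+(b(y)-b(\widehat y))^+,\qquad\varphi_3(w)=(1+2\varepsilon)\sigma(w-\widehat w).$$
Their sum $\Phi$ satisfies $\Phi(\widehat w)=f(\widehat w)$. By (3.3),
$$\Phi(w)\ge f(\widehat w)+(b(y)-b(\widehat y))^++\varepsilon\sigma(w-\widehat w)\qquad\forall w\in\Omega_p .$$
Apply Theorem 2.6 with the error set $E$ and a small $\eta>0$. The resulting point $w=(x,y)$ satisfies $\Phi(w)<f(\widehat w)+\eta$. Hence
$$\sigma(w-\widehat w)<\eta/\varepsilon,\qquad b(y)<b(\widehat y)+\eta,\qquad f(w)<d_0+\eta .$$
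The first two estimates and (3.3) give
$$\Delta(y)=f(w)-b(y)\ge\Delta(\widehat y)-(2+1/\varepsilon)\eta .$$
For all small $\eta$ we thus have $\|x-\bar x\|<r$, $\Delta(y)>\Delta(\widehat y)/2$ and $f(w)<\gamma$. The last inequality gives $\Delta(y)<\delta$ and $\|y\|<R'$. In particular, $\Omega_p$ and $\operatorname{Gr}F_p$ coincide near $w$.

*Step 3: the multipliers.* By (2.1), the functionals given by Theorem 2.6 have the following form:

- $w_1^*=(0,y_1^*)$, with $y_1^*\in C_1^*$ and $\langle y_1^*,y\rangle\ge\Delta(y)-\eta$;
- $w_2^*=(0,y_2^*)$, with $\|y_2^*\|\le\delta/2$, and $y_2^*=0$ if $\|y\|<R$, because $\varphi_2\ge0$ vanishes on $X\times D(0,R)$;
- $w_3^*+e^*=(x_3^*,y_3^*)\in(1+2\varepsilon+\eta)E$.

Put $t=\|y_1^*\|\le1$. From $\Delta(y)-\eta\le\langle y_1^*,y\rangle\le t\Delta(y)$ we get $t\ge1-2\eta/\Delta(\widehat y)$. We may therefore take $\eta$ so small that
$$t\ge2/3,\qquad(1+2\varepsilon+\eta)/t\le\lambda,\qquad\eta\le\min\{1,\delta\}\Delta(\widehat y)/2 .$$
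Set $x^*=-x_3^*/t$, $y^*=y_1^*/t$ and $z^*=(y_2^*+y_3^*)/t$. Then $x^*\in\widehat D^*F_p(x,y)(y^*+z^*)$, $y^*\in C^*\cap\mathbb S$ and $\langle y^*,y\rangle\ge(1-\delta)\Delta(y)$. By (3.2), $\|z^*\|\le3\delta/4+\delta/4=\delta$, and $z^*\in Q$ if $\|y\|<R$. But $\|x^*\|\le\lambda a<c$, which contradicts (iii).

(b) Put $\gamma_0=\min\{\gamma,cr/2,R\}$. Note that $d(0,H_R(x,p))\le d(0,F(x,p))$ whenever the latter is less than $R$. For $p$ near $\bar p$ we have $d(0,F(\bar x,p))<\gamma_0/2$, so (a) gives $d(\bar x,S(p))<\gamma_0/(2c)$. Hence $d(x,S(p))<\gamma_0/c$ for $\|x-\bar x\|<\gamma_0/(2c)$. Each of the two estimates is thus trivial if its residual is at least $\gamma_0$, and follows from (a) otherwise.

(c) Put $\tau=\min\{\gamma_0,r/4\}$ and let $\|x-\bar x\|+d(p,\bar p)<\tau$. The distances from $(x,p,0)$ to $\operatorname{Gr}H_R$ and to $\operatorname{Gr}F$ are less than $\tau$. They can therefore be computed from triples $(u,p',v)$ with $\|u-x\|+d(p',p)+\|v\|<\tau$. Such a triple in $\operatorname{Gr}F$ also lies in $\operatorname{Gr}H_R$, which proves the second inequality. For such a triple in $\operatorname{Gr}H_R$, assertion (a) gives $d(u,S(p'))\le\|v\|/c$. Hence
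$$d((p,x),\operatorname{Gr}S)\le d(p,p')+\|x-u\|+c^{-1}\|v\|,$$
which proves the first inequality. $\square$

To recover Theorem A, restrict $P$ to a neighborhood of $\bar p$, take $r$ and $R'$ small, and choose $Q=\delta\mathbb D$ with $\delta<\min\{2c,1-a/c\}$. Then (1.1) implies (iii) with the constant $a$. The constants in (a) and (c) are attained by $F(x,p)=cx$ on $\mathbb R$ with $C=\{0\}$. Restricting the residual in place of assuming inner semicontinuity is a known device [7]; the new feature is the freedom in $Q$.

For every cone, $Q$ may be a thin set $\operatorname{conv}(\{0\}\cup D(e^*,\varepsilon))$ around any prescribed direction $e^*$. For an admissible cone one may take $Q=\varepsilon C_1^*$. Then only multipliers in $C^*$ are tested, except on the shell $R\le\|y\|<R'$.

We next show that the shell disappears for locally bounded data, and that admissibility is exactly the right condition.

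**Theorem 3.2.** *Let $C\ne Y$ and let $Q\subset\frac12\mathbb D$ be an error set. For $c>0$ consider the condition*
$$\|x^*\|\ge c\|y^*+z^*\|\quad\text{if } y^*\in C^*\cap\mathbb S,\ \ z^*\in Q,\ \ x^*\in\widehat D^*F_p(x,y)(y^*+z^*).\tag{3.4}$$

*(a) Let $C_1^*+Q$ be admissible. Suppose that $\operatorname{Gr}F_p$ is closed, that $F_p(D(\bar x,r))$ is bounded, and that (3.4) holds at all $(x,y)\in\operatorname{Gr}F_p$ with $x\in B(\bar x,r)$ and $y\notin-C$. Then*
$$d(x,S(p))\le c^{-1}d(0,H(x,p))\quad\text{whenever}\quad d(0,H(x,p))<c(r-\|x-\bar x\|).\tag{3.5}$$

*(b) Let $C_1^*+Q$ fail to be admissible. Then there is $F:X\times[0,1]\rightrightarrows Y$ with closed graph and bounded range, inner semicontinuous at $(0,0,0)\in\operatorname{Gr}F$, such that (3.4) holds at every point of the graph for every $c>0$, while $S(p)=\emptyset$ for all $p>0$.*

**Proof.** (a) Fix $\varepsilon\in(0,1/2)$. We apply Theorem 3.1 with $P=\{p\}$, the error set $\varepsilon(C_1^*+Q)$, $\delta=cr$ and $R'=R+4$, where $F_p(D(\bar x,r))\subset B(0,R)$. There are no points in the shell, and $H_R(x,p)=H(x,p)$ for $x\in D(\bar x,r)$.

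A multiplier to be tested has the form $y^*+\varepsilon(u^*+z^*)$ with $y^*\in C^*\cap\mathbb S$, $u^*\in C_1^*$ and $z^*\in Q$. Its norm is at least $1-2\varepsilon$. Put $t=\|y^*+\varepsilon u^*\|\ge\varepsilon$. After division by $t$, the multiplier belongs to $(C^*\cap\mathbb S)+Q$. So (3.4) gives (iii) with the constant $(1-2\varepsilon)c$. Letting $\varepsilon\to0$ in (3.1) yields (3.5).

(b) Put $q=\sigma_{C_1^*+Q}$. Take a bounded sequence $(y_n)$ with $\sum q(y_{n+1}-y_n)<\infty$ and no convergent subsequence. We build a widening tube along it.

There is $\theta>0$ such that, for every finite-dimensional subspace $M$, one has $d(y_n,M)\ge\theta$ for infinitely many $n$; otherwise the sequence would be totally bounded. Passing to a subsequence, assume that $d(y_{n+1},M_n)\ge\theta$, where $M_n=\operatorname{span}\{y_1,\dots,y_n\}$. Put $d_n=y_{n+1}-y_n$ and $\beta=\sup\|d_n\|$. For $n\ge2$ and $s\in[0,1]$,
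$$d(y_n+sd_n,M_{n-1})\ge\max\{s\theta,\ \theta-s\beta\}\ge\theta':=\theta^2/(\theta+\beta).$$
Consequently, the segments $[y_n,y_{n+1}]$ and $[y_m,y_{m+1}]$ are at distance at least $\theta'$ if $|n-m|\ge2$.

Discard finitely many terms and reindex, so that $\sum q(d_n)<\theta'/8$. Choose $h_n>2q(d_n)$ with $\sum h_n<\theta'/4$, and put $r_n=\sum_{j<n}h_j$. Define
$$A_n=\bigcup_{s\in[0,1]}D(y_n+sd_n,\ r_n+sh_n),\qquad A=\bigcup_nA_n .$$
Each $A_n$ is closed, and the distance between $A_n$ and $A_m$ is at least $\theta'/2$ if $|n-m|\ge2$. Hence $A$ is closed and bounded, and $y_1\in A$.

We claim that
$$-w^*\notin\widehat N(A,y)\qquad\forall y\in A,\quad\forall w^*\in(C^*\cap\mathbb S)+Q.\tag{3.6}$$
The ball with parameters $(n,1)$ is the ball with parameters $(n+1,0)$. So $y$ lies in a ball with parameters $(n,s)$ and $s<1$. Then $y+t(d_n+h_ne)\in A$ for all $\|e\|\le1$ and $0\le t\le1-s$. If $-w^*\in\widehat N(A,y)$, it follows that $\langle w^*,d_n+h_ne\rangle\ge0$ for all such $e$. Since $\|w^*\|\ge1/2$, we obtain
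$$h_n/2\le h_n\|w^*\|\le\langle w^*,d_n\rangle\le q(d_n)<h_n/2,$$
a contradiction. This proves (3.6), which is preserved by translations and positive dilations of $A$.

Since $C\ne Y$ and $A$ is bounded, some translate $A'$ of $A$ misses $-C$. Define $F(x,0)=A-y_1$ and $F(x,p)=pA'$ for $p>0$. This map has bounded range. Its graph is closed and it is inner semicontinuous at $(0,0,0)$, because $pA'$ shrinks to $0\in A-y_1$ as $p\to0$. By (3.6), all coderivatives in (3.4) are empty. Finally, $S(p)=\emptyset$ for $p>0$. $\square$

Let us call the test (3.4) *valid* if it implies (3.5) for all data that satisfy the closedness and boundedness assumptions of Theorem 3.2(a). Theorem 3.2 and Proposition 2.2 give the following characterization.

**Corollary 3.3.** *Let $C\ne Y$.*

*(a) The unperturbed test*
$$\|x^*\|\ge c\|y^*\|\quad\text{for all } y^*\in C^*\text{ and }x^*\in\widehat D^*F_p(x,y)(y^*)\tag{3.7}$$
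*is valid if and only if every bounded $C$-decreasing sequence has a convergent subsequence.*

*(b) If $Y$ contains no copy of $c_0$, in particular if $Y$ is reflexive, then (3.4) is valid if and only if $\operatorname{span}(C^*\cup Q)$ has finite codimension in $Y^*$. In particular, (3.7) is valid if and only if $C^*-C^*$ has finite codimension.*

If (3.7) is valid and is also assumed at the points with $y\in-C$, it applies to every shifted map $F-v$. It then gives the metric regularity of $H_p$ with constant $c^{-1}$, whether or not $\operatorname{Gr}H_p$ is closed.

The next example shows that shrinking the ball cannot achieve what its removal does.

**Example 3.4.** Let $X=\mathbb R\times\ell^2$ and $Y=\mathbb R^2\times\ell^2$, here with Hilbert norms, and let $C=\mathbb R_+^2\times\ell^2_+$. Put
$$A=\{-(1-1/n)e_1-e_n\mid n\ge2\},\qquad h_0(t)=t,\qquad h_p(t)=t+p\arctan(t/p^2)\quad(0<p\le1),$$
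and define $F((t,u),p)=\{(t+p,h_p(t))\}\times(u+pA)$. Since $A$ is closed and discrete, $\operatorname{Gr}F_p$ is closed and
$$\widehat D^*F_p((t,u),y)(w^*)=\{(w_1^*+h_p'(t)w_2^*,\ w_3^*)\}.$$
As $h_p'\ge1$, condition (3.7) holds with $c=1$. Hence $d(x,S(p))\le d(0,H(x,p))$ for all $x$ and $p$.

On the other hand, let $p>0$, $a\in A$, $x=(0,-pa)$ and $y=(p,0,0)$. The coderivative at $(x,y)$ vanishes on $(1,-p/(1+p),0)$. Letting $p\to0$, we see that (1.1) fails near the origin for every $c$, even if $z^*$ is confined to an arbitrarily small ball. The criteria for closed graphs do not apply to $H_p$ either, since $(p,0,-pe_1)\in\operatorname{cl}H(0,p)\setminus H(0,p)$.

The shell in Theorem 3.1 and the boundedness in Theorem 3.2 cannot be omitted, even in the plane.

**Example 3.5.** Let $C=\mathbb R^2_+$, $F(x,0)=\mathbb R^2$, and $F(x,p)=\{y\mid y_1=pe^{y_2}\}$ for $p>0$. For $p>0$, the normals to $F(x,p)$ are the multiples of $(1,-pe^{y_2})$, and no nonzero one lies in $-C^*$. So (3.7) holds everywhere, and $F$ is inner semicontinuous at the origin. Nevertheless $S(p)=\emptyset$ for $p>0$.

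## 4 Applications

We return to $(P_V)$. Fixing $p$, or taking $(x,p)$ as the decision variable, leads in both cases to a problem of the form
$$\min g(x)\ \text{ subject to }\ x\in S_0:=\{x\mid0\in G(x)+C\}.$$
The objective space $Z$ is ordered by a closed convex cone $K\ne Z$. Throughout this section we assume that:

- $X,Y,Z$ are Asplund spaces and $C$ is admissible;
- $\bar x\in S_0$, and $g$ is $L$-Lipschitz on $D(\bar x,r)$;
- $\operatorname{Gr}G$ is closed, and $\Omega=\{(x,y)\in\operatorname{Gr}G\mid\|x-\bar x\|\le r,\ \Delta(y)\le r\}$ is bounded.

We call $(z^*,y^*)\in K^*\times C^*$ an *$\varepsilon$-multiplier* if there are $u,x\in B(\bar x,\varepsilon)$ and $y\in G(x)$ such that
$$0\in\widehat\partial(z^*\circ g)(u)+\widehat D^*G(x,y)(y^*)+\varepsilon\mathbb D,\qquad\Delta(y)<\varepsilon,\qquad|\langle y^*,y\rangle|<\varepsilon .$$
Both $z^*$ and $y^*$ have the exact sign, and neither is perturbed in this inclusion.

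Suppose first that $e\in\operatorname{int}K$. The functional $s_e(z)=\inf\{\lambda\mid\lambda e\in z+K\}$ is the support function of $\{z^*\in K^*\mid\langle z^*,e\rangle=1\}$. It is Lipschitz with constant $L_e=d(e,\operatorname{bd}K)^{-1}$ and nonnegative outside $-\operatorname{int}K$ (see [11, Theorem 4.1]).

**Theorem 4.1.** *Suppose that $g(x)-g(\bar x)\notin-\operatorname{int}K$ for $x\in S_0$ near $\bar x$, and that $d(x,S_0)\le\kappa\,d(0,G(x)+C)$ for $x$ near $\bar x$. Then for every $\varepsilon>0$ there is an $\varepsilon$-multiplier with $\langle z^*,e\rangle=1$ and $\|y^*\|\le\kappa LL_e+\varepsilon$.*

**Proof.** Put $\ell=LL_e$. Clarke's penalization [6, Proposition 2.4.3] gives $s_e(g(u)-g(\bar x))+\ell d(u,S_0)\ge0$ for $u$ near $\bar x$. After decreasing $r$, the error bound therefore yields
$$s_e(z-g(\bar x))+\ell\|u-x\|+\ell\kappa\Delta(y)\ge0$$
on the set $\widetilde\Omega=\{(u,z,x,y)\mid u\in D(\bar x,r),\ z=g(u),\ (x,y)\in\Omega\}$. This set is closed and bounded. Since $g$ is continuous, the error set $\mathbb D\times\{0\}\times\mathbb D\times C_1^*$ is admissible on it.

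For $t\in(0,r)$, apply Theorem 2.6 with $\eta=t^2$ to the four functions
$$s_e(z-g(\bar x)),\qquad(\ell+t)\|u-x\|,\qquad(\ell\kappa+t)\Delta(y),\qquad t\|x-\bar x\|.$$
The minimum of their sum on $\widetilde\Omega$ is $0$, because $\bar x\in S_0$. Hence the point obtained satisfies $\|u-x\|+\Delta(y)+\|x-\bar x\|<t$. Near this point, $\widetilde\Omega$ coincides with $\operatorname{Gr}g\times\operatorname{Gr}G$.

The normal obtained has the form $-(v^*+a^*,\ z^*,\ b^*-v^*,\ y_1^*+y_2^*)$, where
$$\|a^*\|\le t^2,\qquad\|b^*\|\le t+t^2,\qquad z^*\in K^*,\qquad\langle z^*,e\rangle=1,$$
$$y_1^*\in(\ell\kappa+t)C_1^*,\qquad\langle y_1^*,y\rangle\ge-t^2,\qquad y_2^*\in t^2C_1^*.$$
With $y^*=y_1^*+y_2^*\in C^*$, we get
$$-v^*-a^*\in\widehat\partial(z^*\circ g)(u),\qquad v^*-b^*\in\widehat D^*G(x,y)(y^*).$$
Also $-t^2(1+\|y\|)\le\langle y^*,y\rangle\le t\|y^*\|$. Since $\Omega$ is bounded, the conclusion follows for small $t$. $\square$

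For $C=\{0\}$, the admissibility and boundedness assumptions hold automatically. Suppose in addition that $g$ is strictly Lipschitz. Passing to weak\* convergent subsequences as $\varepsilon\to0$, and using the scalarization formula [17, Theorem 3.28], one recovers the limiting rules of [11, Theorems 4.2 and 4.3]. The Lipschitz-like assumption made in the first of these is not needed.

For cones which may have empty interior, we use the incompatibility of openness and minimality, as in [10, 12].

**Theorem 4.2.** *Let $K$ not be a subspace. Let $\bar x$ be a local Pareto solution: for $x\in S_0$ near $\bar x$, the inclusion $g(x)-g(\bar x)\in-K$ implies $g(x)-g(\bar x)\in K$. Suppose that, for some $c>0$,*
$$\|x^*\|\ge c\|y^*\|\quad\text{for all }(x,y)\in\Omega,\ y^*\in C^*,\ x^*\in\widehat D^*G(x,y)(y^*).$$
*Then for every $\varepsilon>0$ there is an $\varepsilon$-multiplier with $\|z^*\|=1$ and $\|y^*\|\le L/c+\varepsilon$.*

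**Proof.** Fix a unit vector $k\in K\setminus(-K)$ and a small $t>0$. Put
$$\widetilde C=K\times\{0\}\times C,\qquad\Gamma(u,x)=\{(g(u)-g(\bar x)+\tfrac{t^2}2k,\ u-x)\}\times G(x).$$
By minimality, the system $0\in\Gamma(u,x)+\widetilde C$ has no solution within distance $t$ of $(\bar x,\bar x)$. Its residual at $(\bar x,\bar x)$ is at most $t^2/2$.

Consider Theorem 3.1 for this system, with the constants $c,r,\delta$ of that theorem all equal to $t$, with $Q=t\widetilde C_1^*$, and with $R'=R+4$. Since $\Omega$ is bounded, we can take $R$ so large that no point tested in (iii) lies in the shell. Assumption (i) holds. Assumption (ii) holds in its general form, because $g$ is continuous and $C$ is admissible. Since conclusion (a) fails, so does (iii).

Hence there are $u,x\in B(\bar x,t)$, a value $w\in\Gamma(u,x)$ whose last component $y$ satisfies $\Delta(y)<t$, and functionals
$$w^*=(z^*,v^*,y^*)\in K^*\times X^*\times C^*,\qquad(a^*,b^*)\in\widehat D^*\Gamma((u,x),w)(w^*),$$
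such that
$$1-t\le\|w^*\|\le1+t,\qquad\langle w^*,w\rangle\ge-t\|w\|,\qquad\|a^*\|,\|b^*\|<t .$$
Varying $u$ and $(x,y)$ separately in the definition of a Fréchet normal gives
$$a^*-v^*\in\widehat\partial(z^*\circ g)(u),\qquad b^*+v^*\in\widehat D^*G(x,y)(y^*).$$
Thus $\|v^*\|\le L\|z^*\|+t$ and $c\|y^*\|\le L\|z^*\|+2t$. Since $\|w^*\|\ge1-t$, the norm $\|z^*\|$ stays bounded away from zero as $t\to0$.

The first two components of $w$ are $O(t)$, and $y$ stays bounded. Therefore $-O(t)\le\langle y^*,y\rangle\le t\|y^*\|$. Dividing all functionals by $\|z^*\|$ and taking $t$ small proves the theorem. $\square$

In Theorem 4.2 neither cone needs interior points, and both the constraint qualification and the conclusion involve positive multipliers only.

## References

[1] C. D. Aliprantis, R. Tourky, *Cones and Duality*, Amer. Math. Soc., 2007.

[2] M. Apetrii, M. Durea, R. Strugariu, On subregularity properties of set-valued mappings. Applications to solid vector optimization, arXiv:1201.4962.

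[3] C. Bessaga, A. Pełczyński, On bases and unconditional convergence of series in Banach spaces, *Studia Math.* 17 (1958), 151–164.

[4] N. Boonyam, P. Chaipunya, P. Kumam, Variational principles using a non-symmetric non-triangular distance, arXiv:2504.20575.

[5] J. M. Borwein, D. Preiss, A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions, *Trans. Amer. Math. Soc.* 303 (1987), 517–527.

[6] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

[7] N. D. Cuong, A. Y. Kruger, Uniform regularity of set-valued mappings and stability of implicit multifunctions, arXiv:2001.07609.

[8] R. Deville, G. Godefroy, V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, 1993.

[9] A. L. Dontchev, R. T. Rockafellar, *Implicit Functions and Solution Mappings*, Springer, 2009.

[10] M. Durea, H. T. Nguyen, R. Strugariu, Metric regularity of epigraphical multivalued mappings and applications to vector optimization, *Math. Program.* 139 (2013), 139–159.

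[11] M. Durea, R. Strugariu, On parametric vector optimization via metric regularity of constraint systems, arXiv:1102.0421.

[12] M. Durea, R. Strugariu, On some Fermat rules for set-valued optimization problems, *Optimization* 60 (2011), 575–591.

[13] M. Fabian, Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss, *Acta Univ. Carolin. Math. Phys.* 30 (1989), 51–56.

[14] M. Fabian, N. V. Zhivkov, A characterization of Asplund spaces with the help of local ε-supports of Ekeland and Lebourg, *C. R. Acad. Bulgare Sci.* 38 (1985), 671–674.

[15] M. A. Krasnosel'skii, *Positive Solutions of Operator Equations*, Noordhoff, 1964.

[16] Y. Li, S. Shi, A generalization of Ekeland's ε-variational principle and its Borwein–Preiss smooth variant, *J. Math. Anal. Appl.* 246 (2000), 308–319.

[17] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation I*, Springer, 2006.

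[18] H. V. Ngai, H. T. Nguyen, M. Théra, Metric regularity of the sum of multifunctions and applications, arXiv:1304.7892.

[19] X. Y. Zheng, K. F. Ng, The Fermat rule for multifunctions on Banach spaces, *Math. Program.* 104 (2005), 69–90.

[20] X. Y. Zheng, K. F. Ng, The Lagrange multiplier rule for multifunctions in Banach spaces, *SIAM J. Optim.* 17 (2006), 1154–1175.
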